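# Collapse, Densities and Fractals in Wasserstein Smoothing of Distributional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A Wasserstein smoother forecasts the next distribution on $\mathbb R$ by averaging past quantile functions, with positive weights on consecutive lags. Geometric weights give Wasserstein exponential smoothing (WES). We show that a smoother can be the optimal forecast of a series whose shape keeps fluctuating exactly when the renewal sequence of its weights is square summable. WES fails this condition. When it holds, we construct and classify the causal, square-integrable stationary processes driven by i.i.d. centered monotone transport maps of bounded variance, without any contraction condition.

For fractional weights with memory parameter $d$, and smooth translation-invariant innovations satisfying boundedness and non-degeneracy conditions, there is a critical value $d_c\in(0,1/2)$. If the Fréchet mean has a density, the stationary observations have densities for $d<d_c$. For $d_c<d<1/2$ their supports have Hausdorff dimension exactly $(1-2d)/(1-d)$, a value that does not depend on the innovation law. For $d\ge1/2$ the distributions collapse to a moving point, or to a moving lattice if the innovations are periodic.

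**Keywords:** Distributional time series; Exponential smoothing; Long memory; Optimal transport; Phase transition.

## 1 Introduction

Daily distributions of intraday returns or electricity demand change in spread and shape as well as in location. A model for such data should describe how these changes persist, and should explain when a given forecasting rule is the right one.

Matsubara, Jiang, Tran and Chen (2026) introduced Wasserstein exponential smoothing (WES), which averages past quantile functions with geometric weights. In their applications it outperformed autoregressive benchmarks. They also gave a population process for which WES is the optimal forecast: each observation is the current forecast pushed forward by a centered random monotone map. They proved consistency of the estimated smoothing parameter under this process, but did not determine its long-run shape.

This paper asks which smoothers admit a population process whose shape keeps fluctuating, and what distributions that process produces. Our contribution has three parts.

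First, we identify the smoothers. Let $u_n$ be the renewal sequence of the weights. Shape fluctuations can persist if and only if $\sum u_n^2<\infty$ (Theorems 1 and 2). For WES and for finite moving averages they die out in every model under which the filter is optimal.

Second, when $\sum u_n^2<\infty$, we construct and classify the causal square-integrable stationary processes (Theorem 2). The innovations need only be i.i.d., monotone, centered and of bounded variance. Every distribution with finite variance is the Fréchet mean of such a process.

Third, and mainly, we find a second transition inside the stationary regime (Theorems 3 and 4). Take fractional weights with memory parameter $d$, a Fréchet mean with a density, and innovations that are regular in the sense of Assumption 3. There is $d_c\in(0,1/2)$ such that the long-run behavior is as follows.

| Memory parameter | Long-run observations |
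|---|---|
| $0<d<d_c$ | stationary, with densities |
| $d_c<d<1/2$ | stationary, with supports of Hausdorff dimension $(1-2d)/(1-d)$ |
| $1/2\le d<1$ | collapse to a point, or to a lattice for periodic innovations |

The location of $d_c$ depends on the innovations, but the dimension does not. The middle phase is present for every regular innovation law, although each innovation is a diffeomorphism.

Section 2 reviews related work and Section 3 defines the model. Section 4 states the results, Section 5 gives examples and Section 6 concludes. The proofs are in the Supplement.

## 2 Background

### 2.1 Wasserstein Exponential Smoothing

For distributions on $\mathbb R$, the distance $W_p$ is the $L^p((0,1))$ distance between quantile functions. Barycenters and Fréchet means in $W_2$ are therefore averages and expectations of quantile functions (Panaretos and Zemel, 2020). If $V_t$ is the quantile function of the observation $\nu_t$, the WES forecast of $V_t$ is $\sum_{j\ge1}\theta(1-\theta)^{j-1}V_{t-j}$.

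### 2.2 Related Models and Methods

Zhang, Kokoszka and Petersen (2022) construct stationary Wasserstein autoregressions in a tangent space. Zhu and Müller (2023) and Ghodrati and Panaretos (2024) iterate transport maps under contraction conditions. A smoother has weights that sum to one, so such a contraction is unavailable. Jiang et al. (2026) add trend and seasonality to WES through monotone maps; we do not study that method. Seo, Xu and Shang (2026) treat long memory for densities after a log-ratio transformation.

The collapse and stationarity results have scalar precedents. Nelson (1990) and Grunwald, Hamza and Hyndman (1997) found degeneracy in nonnegative models with exponentially weighted conditional means. Beare (2017) observed that positivity obstructs stochastic trends in density-valued series. The closest scalar work is Giraitis, Surgailis and Škarnulis (2018). It gives the square-summability criterion for integrated AR($\infty$) equations and the finite-variance criterion for integrated ARCH($\infty$) equations. Hammond and Sheffield (2013) found the threshold $1/2$ for a power-law urn. Our coupling argument follows the approach used for interacting diffusions (Cox and Greven, 1994).

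The derivative of our recursion is the partition function of the disordered pinning model. Its martingale and $L^2$ criterion appear in Lacoin (2010). Fractional moments were used for pinning by Derrida et al. (2009) and for ARCH($\infty$) equations by Douc, Roueff and Soulier (2008). Our auxiliary Lemma 5 adapts the strategy of Junk and Lacoin (2024, 2025) for directed polymers. We also use size-biasing along a spine, as in Lyons, Pemantle and Peres (1995).

The dimension formula concerns the full nonlinear recursion and does not follow from its linearization. To our knowledge, it and the resulting phase diagram are new.

## 3 Wasserstein Smoothing with General Weights

### 3.1 The Filter

Throughout, $w_j\ge0$ and $\sum_{j\ge1}w_j=1$. We assume that the weights have no gaps: $w_{j+1}>0$ implies $w_j>0$. For any sequence $Y$ we write
$$\bar Y_t:=\sum_{j\ge1}w_jY_{t-j}.$$

**Definition 1 (WS Filter).** The Wasserstein smoothing (WS) forecast of $\nu_t$ has quantile function $\bar V_t$. For a series adapted to a filtration $(\mathcal F_t)$, the filter is *optimal* if $\mathbb E[V_t(q)\mid\mathcal F_{t-1}]=\bar V_t(q)$ for all $q\in(0,1)$.

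For a square-integrable series, an optimal filter minimizes the conditional expected squared $W_2$ error.

The *renewal sequence* of the weights is defined by $u_0=1$ and $u_n=\sum_{j=1}^nw_ju_{n-j}$. Put
$$R:=\sum_{n\ge1}u_n^2 .$$
For WES, $u_n=\theta$ for $n\ge1$, so $R=\infty$. By the renewal theorem, $R=\infty$ whenever $\sum jw_j<\infty$. In particular, $R<\infty$ implies that every $w_j$ is positive.

The *fractional weights* with parameter $d\in(0,1)$ are defined by $1-\sum_jw_jx^j=(1-x)^d$. They satisfy
$$w_j=\frac dj\prod_{i=1}^{j-1}\Big(1-\frac di\Big)\asymp j^{-1-d},\qquad u_n=\frac{\Gamma(n+d)}{\Gamma(d)\,n!}.$$
On $(0,1/2)$, the function $R(d)=\Gamma(1-2d)/\Gamma(1-d)^2-1$ increases strictly from $0$ to $\infty$. For $d\ge1/2$, $R(d)=\infty$.

### 3.2 Population WS Process

Let $\mathcal E_t:\mathbb R\to\mathbb R$ be random non-decreasing maps, with $\mathcal E_t$ measurable with respect to $\mathcal F_t$ and independent of $\mathcal F_{t-1}$. Let $\mathcal P_2(\mathbb R)$ denote the distributions with finite second moment, and let $V_\mu$ be the quantile function of $\mu\in\mathcal P_2(\mathbb R)$.

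**Definition 2 (WS Process).** The *WS process started from $\mu$* has $V_t=V_\mu$ for $t\le0$ and, for $t\ge1$,
$$V_t=\mathcal E_t\circ\bar V_t .\tag{1}$$
A *stationary WS process* is an adapted sequence satisfying (1) in $L^2((0,1))$ for all $t\in\mathbb Z$, such that $(\nu_t,\mathcal E_t)$ is strictly stationary and $\mathbb E\|V_0\|_2^2<\infty$.

With geometric weights, the first of these is the WES process of Matsubara et al. (2026).

### 3.3 Quantile Error-Correction Representation

Let $F_t:=V_t-\bar V_t$ be the quantile residual. For a series that equals $\mu$ at times $t\le0$, induction gives
$$V_t=V_\mu+\sum_{k=0}^{t-1}u_kF_{t-k}.\tag{2}$$
For $q<q'$, the *spacing* $V_t(q')-V_t(q)$ describes shape, and $F_t(q')-F_t(q)$ is its forecast error. Unlike a location parameter, a spacing must remain nonnegative.

## 4 Theoretical Analysis

**Assumption 1 (Transport innovations).** The maps $\mathcal E_t$ are i.i.d. copies of a random non-decreasing map $\mathcal E$. For all $x$, $\mathbb E[\mathcal E(x)]=x$ and $\mathbb E[(\mathcal E(x)-x)^2]\le\sigma^2$.

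Under Assumption 1 the WS filter is optimal for the WS process.

**Assumption 2 (Translation invariance).** Assumption 1 holds, and the law of $\mathcal E(a+\cdot)-a$ does not depend on $a\in\mathbb R$.

Under Assumption 2, define
$$g(y):=\operatorname{Var}\big(\mathcal E(y)-\mathcal E(0)\big),\qquad H:=\{y:g(y)=0\}.$$
The set $H$ is a closed subgroup of $\mathbb R$. It is $\mathbb R$ for random shifts, $\ell\mathbb Z$ for perturbations with least deterministic period $\ell$, and $\{0\}$ otherwise.

**Assumption 3 (Regular innovations).** Assumption 2 holds and $\mathcal E$ is $C^2$. For a constant $b\ge1$, almost surely and for all $x$,
$$|\mathcal E(x)-x|\le b,\qquad 1/b\le\mathcal E'(x)\le b,\qquad|\mathcal E''(x)|\le b .$$
Moreover $s^2:=\operatorname{Var}\mathcal E'(0)>0$, and either $H\ne\{0\}$ or $\liminf_{y\to\infty}g(y)>0$.

### 4.1 Collapse

**Theorem 1 (Collapse).** Suppose $R=\infty$, and fix $0<q<q'<1$.

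(a) Consider any series that equals $\mu$ at times $t\le0$ and for which the WS filter is optimal at times $t\ge1$. For every $\varepsilon>0$,
$$\frac1T\sum_{t=1}^T\mathbb P\big(|F_t(q')-F_t(q)|>\varepsilon\big)\to0 .$$

(b) Under Assumption 2, the WS process started from $\mu$ satisfies
$$\operatorname{dist}\big(V_t(q')-V_t(q),H\big)\overset p\to0 .$$

The proof is in Supplement C.1. When $H=\{0\}$, part (b) says that $\nu_t$, centered at its median, converges weakly in probability to a point mass. This is compatible with the consistency theorem of Matsubara et al. (2026), because the innovations in location persist.

### 4.2 Stationary Processes

**Theorem 2 (Existence and Classification).** Suppose that $R<\infty$ and Assumption 1 holds. There is a stationary ergodic sequence of random non-decreasing maps $\Phi_t$, each a function of $\mathcal E_t,\mathcal E_{t-1},\dots$, such that $\nu_t^\mu:=(\Phi_t)_\#\mu$ has the following properties.

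(a) For each $\mu\in\mathcal P_2(\mathbb R)$, $(\nu^\mu_t)$ is a stationary WS process with Fréchet mean $\mu$. Its quantile functions and residuals satisfy $V_t^\mu=V_\mu+\sum_{k\ge0}u_kF^\mu_{t-k}$.

(b) The WS process started from $\mu$ satisfies $\mathbb E|V_t(q)-V_t^\mu(q)|\to0$ for every $q$, and $\mathbb E\,W_1(\nu_t,\nu_t^\mu)\to0$.

(c) Every stationary WS process equals $(\nu_t^\mu)$ for a random $\mu$ independent of the innovations.

(d) If Assumption 2 holds and $V_\mu(q')-V_\mu(q)\notin H$, then $F^\mu_t(q')-F^\mu_t(q)$ has positive variance.

The proof is in Supplement C.2. By (b) and (d), the condition $R=\infty$ in Theorem 1(a) is also necessary. By (a), the autocovariances of each quantile are proportional to $\gamma_k:=\sum_nu_nu_{n+|k|}$. Since $\sum_k\gamma_k=\infty$, every fluctuating quantile has long memory.

### 4.3 Densities and Fractals

Let $\tau=\{0=\tau_0<\tau_1<\cdots\}$ be a renewal process with step distribution $w$, so that $\mathbb P(n\in\tau)=u_n$. Let $z_j$ be i.i.d. copies of $\mathcal E'(0)$, independent of $\tau$. With $\mathbb E_\tau$ denoting the average over $\tau$ alone, define the nonnegative martingale
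$$M_n:=\mathbb E_\tau\prod_{j\in\tau\cap[1,n]}z_j .$$

**Definition 3 (Disorder).** Disorder is *weak* if $(M_n)$ is uniformly integrable, and *strong* if $M_n\to0$ almost surely.

Exactly one of these holds, and $s^2R<1$ implies weak disorder (Lemma 4).

**Theorem 3 (Densities and Fractals).** Suppose that $R<\infty$, Assumption 3 holds, and $\mu\in\mathcal P_2(\mathbb R)$ has a density. The following statements hold almost surely.

(a) Under weak disorder, $\nu_t^\mu$ has a density.

(b) Under strong disorder, $\nu_t^\mu$ is singular.

(c) Suppose that disorder is strong, $s^2R\ne1$, and $w_j\asymp j^{-1-d}$ with $0<d<1/2$. Then
$$\dim_{\mathrm H}\operatorname{supp}\nu_t^\mu=\frac{1-2d}{1-d},$$
and $\nu_t^\mu$ gives no mass to Borel sets of smaller Hausdorff dimension.

The proof is in Supplements C.3–C.5. The exponent has the following heuristic explanation. A spacing with small mean $h$ is usually far below $h$, and its time average reaches $h$ only over $N\approx h^{-1/(1-2d)}$ periods. Lags of that order carry total weight $N^{-d}$. The typical spacing is therefore $hN^{-d}=h^{(1-d)/(1-2d)}$.

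**Theorem 4 (Phase Diagram).** Take fractional weights, suppose that Assumption 3 holds, and let $\mu\in\mathcal P_2(\mathbb R)$ have a density. Let $d_2\in(0,1/2)$ solve $s^2R(d_2)=1$. There is $d_c\in[d_2,1/2)$, depending only on the law of $\mathcal E'(0)$, such that:

1. for $0<d<d_c$, $\nu_t^\mu$ almost surely has a density;
2. for $d_c<d<1/2$, its support almost surely has Hausdorff dimension $(1-2d)/(1-d)$;
3. for $1/2\le d<1$, the WS process started from $\mu$ collapses as in Theorem 1(b).

The proof is in Supplement C.6. In particular, the dimension of the support is discontinuous at $d_c$.

## 5 Examples

**The sine map.** The nonlinear simulation design of Matsubara et al. (2026) uses
$$\mathcal E(x)=x-\frac{0.3}{\pi}\sum_{j=1}^3A_j\sin\big(\pi(x-C_j)\big).$$
Here the $C_j$ are independent and uniform on $(-1,1)$, and $(A_j)$ is an independent random probability vector. Assumption 3 holds with $H=2\mathbb Z$ and $0<s^2\le0.045$. Under WES, every spacing therefore approaches the even integers in probability. Under fractional weights, $R(0.49)<16$ gives $0.49<d_c<0.5$. With this small noise, most of the stationary range produces densities.

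**An aperiodic map.** Let $\mathcal E(x)=x+(2\omega)^{-1}\sin(\omega x+C)$, where $\omega$ and $C$ are independent and uniform on $[1,2]$ and $[0,2\pi]$. Assumption 3 holds with $H=\{0\}$, so the WES process collapses to a moving point.

**Every dimension in $(0,1)$ occurs.** Fix $d\in(0,1/2)$ and $p\in(1/(1+d),1)$. Let $\mathcal E(x)=x+\varphi(x-C)$, where $C$ is uniform on $[0,1]$ and $\varphi$ is smooth and $1$-periodic, with mean zero and $\varphi'>-1$. Concentrating $1+\varphi'$ in a narrow peak makes $\mathbb E[z_1^p]\sum_jw_j^p<1$ and $s^2R>1$. By Lemma 4(d), Theorem 3(c) then applies to the fractional weights with parameter $d$.

## 6 Conclusion

A Wasserstein smoother can be exactly optimal for a persistently fluctuating shape if and only if its renewal sequence is square summable. Fractional weights with $d<1/2$ provide a one-parameter family with this property. Under regular innovations and a Fréchet mean with a density, their stationary observations change from densities to fractals at $d_c$.

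These results concern exact optimality and do not rule out good approximate performance by WES. We have not determined whether disorder is weak or strong at $d=d_c$, and Theorem 3(c) excludes the boundary $s^2R=1$. Estimation of $d$ and multivariate distributions are not treated.

---

# Supplementary Material

Supplement A states the intermediate lemmas, Supplement B proves them, and Supplement C proves the theorems. Positive constants $c,C$ may change from line to line.

We use two inequalities from Burkholder (1973). For a martingale $f_0,\dots,f_n$ with square function $S(f)$,
$$\mathbb P(S(f)>\lambda)\le3\,\mathbb E|f_n|/\lambda,\qquad\|f_n\|_r\le C_r\|S(f)\|_r\quad(r\ge2).$$

## A Preliminaries for Main Proofs

### A.1 The Scalar Recursion

Under Assumption 1, define $\Phi^m_t(x)=x$ for $t\le m$ and $\Phi_t^m(x)=\mathcal E_t(\bar\Phi_t^m(x))$ for $t>m$. The WS process started from $\mu$ has $V_t=\Phi_t^0\circ V_\mu$. Monotonicity and centering give
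$$\mathbb E|\mathcal E(x)-\mathcal E(y)|=|x-y|.\tag{S1}$$
Hence $a_t=\mathbb E|\Phi^{m-1}_t(x)-\Phi^m_t(x)|$ vanishes for $t<m$, is at most $\sigma$ at $t=m$, and satisfies $a_t\le\bar a_t$ afterwards. Therefore
$$\mathbb E|\Phi_t^{m-1}(x)-\Phi_t^m(x)|\le\sigma u_{t-m}\qquad(t\ge m).\tag{S2}$$

**Lemma 1.** Let $X_t\ge0$ be adapted, with $\mathbb EX_t=h$ for all $t$. Suppose that $\xi_t=X_t-\bar X_t$ is a martingale difference for $t\ge1$, and put $p_t=\mathbb E\min(\xi_t^2,1)$. For $t>N$ and $\lambda>0$,
$$\mathbb P\Big(\sum_{k=0}^Nu_k^2\xi_{t-k}^2>\lambda^2\Big)\le\frac{3h}\lambda,\qquad\sum_{k=0}^Nu_k^2\Big(p_{t-k}-\frac{3h}\lambda\Big)\le\lambda^2 .$$

When $R<\infty$, define $e_N\ge0$ by $e_N^2=N^{-2}\sum_{i,j=1}^N\gamma_{i-j}$. Thus $e_N$ is the $\ell^2$ norm of the average of $N$ consecutive shifts of $u$. Since $\gamma_k\to0$, we have $e_N\to0$.

**Lemma 2.** Suppose that $R<\infty$ and Assumption 1 holds. Let $Y$ and $Y'$ be adapted sequences of the form $y+\sum_{k\ge0}u_k\xi_{t-k}$. They share the same integrable $y$, and each has its own martingale differences $\xi$ of variance at most $\sigma^2$. Suppose that $Y_0=\mathcal E_0(\bar Y_0)$ and $Y'_0=\mathcal E_0(\bar Y'_0)$. Then $a_t=\mathbb E|Y_t-Y_t'|$ satisfies
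$$\frac1N\sum_{j=1}^Na_{-j}\le2\sigma e_N+\frac{\bar a_0-a_0}{N\min_{j\le N}w_j}.$$

### A.2 Stationary Spacings

Suppose that $R<\infty$ and Assumption 3 holds. Let $\Phi_t$ be the maps of Theorem 2, whose construction uses only Supplement A.1. For fixed $x$ and $0<h\le1$, put
$$X_t=\Phi_t(x+h)-\Phi_t(x),\qquad G_t(y)=\mathcal E_t(\bar\Phi_t(x)+y)-\mathcal E_t(\bar\Phi_t(x)).$$
Then $X_t=G_t(\bar X_t)$ and $\mathbb EX_t=h$. By translation invariance, $G_t$ is independent of $\mathcal F_{t-1}$, and $G_t(y)$ has mean $y$ and variance $g(y)$. The variables $z_t=G_t'(0)$ are i.i.d. copies of $\mathcal E'(0)$. For $y\ge0$,
$$y/b\le G_t(y)\le by,\qquad G_t(y)\le(1+b^2y)z_ty,\qquad|G_t(y)-y|\le\min(by,2b)\le b\sqrt{2y}.\tag{S3}$$

**Lemma 3.** For every $r\ge2$, uniformly in $x$, $h$ and $N$,
$$\mathbb E\Big|\frac1N\sum_{j=1}^NX_{-j}-h\Big|^r\le C_rh\,e_N^r,\qquad\mathbb E\bar X_0^r\le C_rh .$$
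If $w_j\asymp j^{-1-d}$ with $0<d<1/2$, then $e_N^2\le CN^{2d-1}$.

### A.3 The Linearized Recursion

Here $R$ may be infinite. Let $z_t\in[1/b,b]$ be i.i.d. with mean $1$ and variance $s^2>0$. Assume that $z_t$ is adapted and independent of $\mathcal F_{t-1}$. Define $(\mathcal KY)_t=z_t\bar Y_t$. For $p\in(0,1)$, put
$$Z_n^{(k)}=\mathbb E_\tau\Big[\mathbf 1_{\{\tau_k=n\}}\prod_{i=1}^kz_{\tau_i}\Big],\qquad\rho_k=\sum_n\mathbb E\big[(Z_n^{(k)})^p\big].$$

**Lemma 4.**

(a) Disorder is either weak or strong.

(b) It is weak if $s^2R<1$, and strong if $R=\infty$.

(c) We have $\rho_{k+l}\le\rho_k\rho_l$. Also, $\mathbb E[(\mathcal K^kY)_0^p]\le\rho_k\mathbb E[Y_0^p]$ for every adapted stationary $Y\ge0$.

(d) If $\rho_L<1$ for some $L$ and $p$, disorder is strong.

**Lemma 5.** Suppose $\sum_jj^{2\alpha}w_j<\infty$ for some $\alpha\in(0,1/2]$, and let $1/(1+\alpha)<p<1$. Then every $\rho_k$ is finite. If also disorder is strong and $1<s^2R\le\infty$, then $\rho_L<1$ for some $L$.

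## B Proofs of Supplement A

### B.1 Proof of Lemma 1

Solving the recursion shows that the martingale $\mathbb E[X_t\mid\mathcal F_i]$, $t-N-1\le i\le t$, has increments $u_{t-i}\xi_i$. It is nonnegative with mean $h$, so Burkholder's first inequality gives the first claim. For the second, integrate $\sum_ku_k^2\min(\xi_{t-k}^2,1)$ over the complement of the event in the first. ∎

### B.2 Proof of Lemma 2

Put $D=Y-Y'$. Then
$$\sum_jw_j|D_{-j}|-|\bar D_0|=2\min\Big(\sum_jw_jD_{-j}^+,\sum_jw_jD_{-j}^-\Big)\ge\Big(\min_{j\le N}w_j\Big)\Big(\sum_{j=1}^N|D_{-j}|-\Big|\sum_{j=1}^ND_{-j}\Big|\Big).$$
By (S1), the left side has expectation $\bar a_0-a_0$. Orthogonality of martingale differences gives $\mathbb E|N^{-1}\sum_{j=1}^ND_{-j}|\le2\sigma e_N$. Combining these proves the lemma. ∎

### B.3 Proof of Lemma 3

We have $X_t=h+\sum_ku_k\xi_{t-k}$ with $\xi_t=X_t-\bar X_t$. By (S3), $\mathbb E|\xi_t|^r\le C_rh$. Burkholder's second inequality and Minkowski's inequality give
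$$\Big\|\sum_kc_k\xi_{-k}\Big\|_r\le C_r\|c\|_{\ell^2}\|\xi_0\|_r .$$
This proves the first bound. The case $N=1$ and Jensen's inequality give the second.

For the last claim, let $0<\omega\le\pi$ and $0<a<1$. The interval $[\pi/(2\omega),3\pi/(2\omega)]$ contains at least $\pi/(2\omega)$ integers $j$, and each has $\cos j\omega\le0$. Hence $\sum_jw_j(1-a^j\cos j\omega)\ge c\omega^d$. The generating function of $u$ is $(1-\sum_jw_j\zeta^j)^{-1}$, so its modulus at $\zeta=ae^{\pm i\omega}$ is at most $C\omega^{-d}$. Parseval's identity, with $a\uparrow1$, yields
$$e_N^2\le C\int_0^\pi\omega^{-2d}\min\{1,(N\omega)^{-2}\}\,\mathrm d\omega\le CN^{2d-1}.\qquad∎$$

### B.4 Proof of Lemma 4

(a) The sequence $Y_t^{(n)}=z_t\mathbb E_\tau\prod_{j\in\tau\cap[1,n]}z_{t-j}$ is a nonnegative martingale in $n$, distributed as $(z_0M_n)_n$. Its limit $Y_t$ is stationary, with some mean $c_0\le1$. Conditioning on the first step of $\tau$ and using Fatou's lemma gives $Y_t\ge z_t\bar Y_t$. Both sides have mean $c_0$, so $Y=\mathcal KY$.

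Iterate this identity until each path leaves $[-n,0]$. This gives $\mathbb E[Y_0\mid z_{-n},\dots,z_0]=c_0Y_0^{(n)}$. Thus disorder is weak if $c_0>0$, and strong if $c_0=0$.

(b) For an independent copy $\tau'$ of $\tau$,
$$\mathbb EM_n^2=\mathbb E(1+s^2)^{|\tau\cap\tau'\cap[1,n]|}.$$
The number of positive common points is geometric with mean $R$. Hence $M_n$ is bounded in $L^2$ when $s^2R<1$.

If $R=\infty$, apply Lemma 1 to the stationary sequence $Y$, letting $N\to\infty$ and then $\lambda\to\infty$. This gives $(z_t-1)\bar Y_t=0$ almost surely, so $c_0=0$.

(c) We have $(\mathcal K^kY)_0=\mathbb E_\tau[Y_{-\tau_k}\prod_{i<k}z_{-\tau_i}]$. The coefficient of $Y_{-n}$ is independent of $\mathcal F_{-n}$. Reversing the steps shows that it is distributed as $Z_n^{(k)}$. Subadditivity of $y\mapsto y^p$ now proves the second claim. Splitting paths at their $k$th point proves the first in the same way.

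(d) Apply (c) to $Y=\mathcal K^LY$ from (a). It gives $\mathbb EY_0^p=0$. ∎

### B.5 Proof of Lemma 5

Let $\tilde{\mathbb P}_L$ have density $\prod_{i=1}^Lz_{\tau_i}$ with respect to the joint law of $(z,\tau)$. The law of $\tau$ is unchanged. Put $S=\sum_nn^\alpha Z_n^{(L)}$.

Since $\alpha p/(1-p)>1$, Hölder's inequality gives $\rho_L\le C\mathbb ES^p$. Also $\mathbb ES\le\mathbb E\tau_L^{2\alpha}\le CL$, so $\rho_L$ is finite. For an event $\mathcal A$ depending only on $z$, split $\mathbb ES^p$ over $\mathcal A$ and its complement. Hölder's inequality and $\mathbb E[S;\mathcal A^c]=\tilde{\mathbb E}_L[\tau_L^\alpha;\mathcal A^c]$ give
$$\rho_L\le CL^p\,\mathbb P(\mathcal A)^{1-p}+C\big(L\,\tilde{\mathbb P}_L(\mathcal A^c)\big)^{p/2}.\tag{S4}$$
Now assume strong disorder and $s^2R>1$. Following Junk and Lacoin, we take $\mathcal A$ to be the occurrence of a high peak.

**Step 1: probability of a peak.** Let $Z_n=\sum_kZ_n^{(k)}$. Then $Z_0=1$, $Z_n=0$ for $n<0$, and $Z_n=z_n\bar Z_n$ for $n\ge1$. For $n\ge1$,
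$$\xi_n:=Z_n-\bar Z_n=M_n-M_{n-1}.$$
Since $Z_n\le M_n$, the maximal inequality gives $\mathbb P(\sup_nZ_n\ge y)\le1/y$. For $A>1$, let $T_A=\inf\{n:Z_n\ge A\}$. We claim that, for a constant $c_1\in(0,1)$ independent of $A$,
$$\mathbb P(T_A<\infty)\ge c_1/A.\tag{S5}$$

Choose $N$ with $R_N:=\sum_{k=1}^Nu_k^2>s^{-2}$. For $n_0\ge1$, put
$$T=T_A\wedge n_0,\qquad Z^*=\max_{n\le T}Z_n,\qquad\Xi=\mathbb E\sum_{n=1}^T\xi_n^2=s^2\,\mathbb E\sum_{n=1}^T\bar Z_n^2 .$$
Because $Z^*\le bA$, the maximal inequality gives $\mathbb E(Z^*)^2\le2bA$. Define
$$Y_n=u_n+\sum_{1\le m<n}u_{n-m}\xi_m\mathbf 1_{\{m\le T\}}.$$
For $n\le T$ this equals $\bar Z_n$. After time $T$ it continues the recursion for $Z$ without noise, so $0\le Y_n\le Z^*$.

The event $\{T\ge n-N\}$ is known before time $n-N$, and the terms with $m\ge n-N$ vanish outside it. Orthogonality therefore gives
$$\mathbb E[Y_n^2;T\ge n-N]\ge\sum_{k=1}^Nu_k^2\,\mathbb E[\xi_{n-k}^2;1\le n-k\le T].$$
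Summing over $n\ge1$ yields $s^{-2}\Xi+2NbA\ge R_N\Xi$. Thus $\mathbb EM_T^2=1+\Xi\le CA$, uniformly in $n_0$. Let $n_0\to\infty$ and use strong disorder to obtain
$$1=\mathbb E[M_{T_A};T_A<\infty]\le\big(CA\,\mathbb P(T_A<\infty)\big)^{1/2}.$$
This is (S5).

**Step 2: concatenating peaks.** Call $(\tau_i-\tau_{i-1};z_{\tau_{i-1}+1},\dots,z_{\tau_i})$ the $i$th segment. Under $\tilde{\mathbb P}_L$ the first $L$ segments are i.i.d. Let $\tilde{\mathbb P}$ be the law under which all segments are i.i.d. with this distribution. By (S5),
$$\tilde{\mathbb P}(Z_{\tau_i}\ge A\text{ for some }i)\ge\sum_n\mathbb E[Z_n;T_A=n]\ge c_1 .$$
So there is $k_A$ such that, with probability at least $c_1/2$, such a peak occurs within $k_A$ segments.

Let $Z_{m,n}$ be $Z_{n-m}$ computed from $z_{m+1},\dots,z_n$. Then $Z_{l,n}\ge Z_{l,m}Z_{m,n}$. Put $K_1=3/(2\alpha)$, $K=K_1+1/(1-p)$, and
$$\mathcal A=\{Z_{m,n}\ge L^K\text{ for some }0\le m\le L^{K_1},\ n>m\}.$$
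The maximal inequality gives $\mathbb P(\mathcal A)\le2L^{-1/(1-p)}$.

Fix $A$ with $A^{1/(2K)}\ge2/c_1$, and let $r=\lceil K\log L/\log A\rceil$. By the strong Markov property, a group of $rk_A$ segments contains $r$ successive peaks with probability at least $(c_1/2)^r\ge cL^{-1/2}$. In that case it contains a value $Z_{m,n}\ge A^r\ge L^K$.

The first $L$ segments contain $\lfloor L/(rk_A)\rfloor$ independent groups. Markov's inequality gives $\mathbb P(\tau_L>L^{K_1})\le CL^{-2}$. Hence, for large $L$,
$$\tilde{\mathbb P}_L(\mathcal A^c)\le CL^{-2}+\exp(-cL^{1/2}/\log L).$$
By (S4), $\rho_L\to0$. ∎

## C Main Proofs

### C.1 Proof of Theorem 1

(a) Apply Lemma 1 to $X_t=V_t(q')-V_t(q)$, whose mean is $h=V_\mu(q')-V_\mu(q)$. Averaging its second inequality over $t$ gives
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tp_t\le\frac{3h}\lambda+\frac{\lambda^2}{\sum_{k\le N}u_k^2}.$$
Let $N\to\infty$ and then $\lambda\to\infty$. Markov's inequality completes (a).

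(b) We first show that $p_t\to0$. Since $w_1>0$, each $u_n$ is positive, and $u_n$ converges by the renewal theorem.

If the limit is positive, the first inequality of Lemma 1 with $N=t-1$ shows that $\sum_t\xi_t^2<\infty$ almost surely. Hence $p_t\to0$.

If the limit is zero, (S2) and stationarity of the innovations give $|p_{t+1}-p_t|\le8\sigma u_t\to0$. The second inequality of Lemma 1 then bounds $\limsup p_t$ by the right side of the display above. Again $p_t\to0$.

By translation invariance, $p_t=\mathbb E\varphi(\bar X_t)$, where
$$\varphi(y)=\mathbb E\min\{(\mathcal E(y)-\mathcal E(0)-y)^2,1\}.$$
This function is continuous by (S1) and vanishes exactly on $H$. The variables $\bar X_t$ are tight, since they are nonnegative with mean $h$. Therefore $\operatorname{dist}(\bar X_t,H)\to0$ in probability. Since $X_t-\bar X_t\to0$ in probability, (b) follows. ∎

### C.2 Proof of Theorem 2

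**Construction.** Fix $x$, and put $a_t=\mathbb E|\Phi_t^m(x)-\Phi_t^{m'}(x)|$. By the scalar form of (2), Lemma 2 applies when $m,m'<0$, and $a_t\le2\sigma\sqrt{1+R}$.

Shifting $t,m,m'$ together leaves $a_t$ unchanged. Hence (S2) gives
$$|a_{t+1}-a_t|\le\sigma(u_{t-m}+u_{t-m'})\qquad(t\ge\max(m,m')).$$
As $m,m'\to-\infty$, it follows that $a_{-j}-a_0\to0$ for each $j$, and so $\bar a_0-a_0\to0$. Lemma 2 gives $\limsup a_0\le2\sigma e_N$ for every $N$. Thus $\Phi_t^m(x)$ converges in $L^1$ as $m\to-\infty$.

Define $\Phi_t(x)$ as the supremum of these limits over rational arguments less than $x$. This map is non-decreasing and left-continuous. For each fixed $x$ it equals the limit at $x$ almost surely, because the two are ordered and both have mean $x$. The sequence $\Phi_t$ is a shift-equivariant function of the i.i.d. past, so it is stationary and ergodic.

By (S1), the recursion and its residuals pass to the limit in $L^1$. The tails of the sum in (2) are uniformly small in $L^2$. Hence
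$$\Phi_t(x)=\mathcal E_t(\bar\Phi_t(x))=x+\sum_{k\ge0}u_k\big(\Phi_{t-k}(x)-\bar\Phi_{t-k}(x)\big).\tag{S6}$$

**Parts (a) and (b).** Substitute $x=V_\mu(q)$ in (S6) to obtain (a). The $L^1$ convergence above, after a time shift, gives the first claim of (b). Dominated convergence in $q$ gives the second.

**Part (c).** Let $V_t$ be a stationary WS process. For almost every $q$, the sequence $Y_t=V_t(q)$ is a square-integrable solution of the scalar recursion. With $\xi_t=Y_t-\bar Y_t$, we have
$$Y_t=\mathbb E[Y_t\mid\mathcal F_{t-n}]+\sum_{k<n}u_k\xi_{t-k}.$$
Letting $n\to\infty$ gives $Y_t=y_t+\sum_ku_k\xi_{t-k}$, where $y_t=\mathbb E[Y_t\mid\mathcal F_{-\infty}]$. The sequence $y_t$ is stationary and satisfies $y_t=\bar y_t$. Therefore
$$\mathbb E\sum_jw_j(y_{t-j}-y_t)^2=\sum_jw_j\mathbb Ey_{t-j}^2-\mathbb Ey_t^2=0,$$
so $y_t=y$ does not depend on $t$.

As a function of $q$, $y=\mathbb E[V_0\mid\mathcal F_{-\infty}]$ is the quantile function of a random $\mu$. It is independent of the innovations because it is $\mathcal F_{-\infty}$-measurable. Apply Lemma 2 to $Y_t$ and $\Phi_t(y)$. These are jointly stationary, so $a_t$ is constant and $a_0\le2\sigma e_N\to0$. Thus $Y_t=\Phi_t(y)$.

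**Part (d).** If the variance were zero, (a) would make the spacing identically equal to $h=V_\mu(q')-V_\mu(q)$. Its residual would then have variance $g(h)>0$, a contradiction. ∎

### C.3 Proof of Theorem 3(a) and (b)

(a) Fix $x$. The derivatives $Y_t=(\Phi_t^{-n-1})'(x)$ equal $1$ for $t<-n$. For $t\ge-n$ they satisfy $Y_t=z_t\bar Y_t$, where $z_t=\mathcal E_t'(\bar\Phi_t^{-n-1}(x))$ are i.i.d. by translation invariance. Hence $Y_0$ is distributed as $z_0M_n$.

Under weak disorder there is a nonnegative convex superlinear function $\psi$ with
$$\sup_{n,x}\mathbb E\,\psi\big((\Phi_0^{-n-1})'(x)\big)<\infty .$$
Choose a subsequence along which $\Phi_0^{-n-1}\to\Phi_0$ almost surely at all rationals. By Fatou's lemma, on each bounded interval there is almost surely a further subsequence whose derivatives are uniformly integrable. Its members are uniformly absolutely continuous, so $\Phi_0$ is locally absolutely continuous. It follows that $\mathbb E\Phi_0'(x)=1$ for almost every $x$.

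For such an $x$, put $D_t=\liminf_kk(\Phi_t(x+1/k)-\Phi_t(x))$. This sequence is ergodic and not identically zero. By (S3), $D_0\ge w_jD_{-j}/b$ for every $j$. Hence $D_0>0$ almost surely.

Thus $\Phi_0$ is locally absolutely continuous with positive derivative almost everywhere. By the change-of-variables formula, preimages of null sets are null. Therefore $(\Phi_0)_\#\mu$ has a density.

(b) Almost surely, the recursion in (S6) holds for all $x$, by monotonicity and left-continuity. A convergent series of non-decreasing functions can be differentiated termwise almost everywhere. Hence, for almost every $x$, the sequence $Y_t=\Phi_t'(x)$ satisfies $Y=\mathcal KY$, with $z_t$ as in Supplement A.2. Fatou's lemma gives $\mathbb EY_t\le1$.

Iterating as in Supplement B.4, we find that $\mathbb E[Y_0\mid z_{-n},\dots,z_0]$ is bounded by a variable distributed as $z_0M_n$. By Jensen's inequality and strong disorder,
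$$\mathbb E\min(Y_0,1)\le\mathbb E\min(z_0M_n,1)\to0 .$$
So $\Phi_0'=0$ almost everywhere. The image of $\{\Phi_0'=0\}$ is a null set, and it carries $(\Phi_0)_\#\mu$. ∎

### C.4 Proof of Theorem 3(c): Lower Bound

Use the spacings of Supplement A.2. By (S3),
$$X_0\ge cN^{-d}\cdot\frac1N\sum_{j=1}^NX_{-j}.$$
By Lemma 3 and Chebyshev's inequality, this average is below $h/2$ with probability at most $CN^{2d-1}/h$. For $\eta>0$, choose $N=\lceil h^{-(1+\eta)/(1-2d)}\rceil$. Then
$$\mathbb P(X_0<ch^\beta)\le Ch^\eta,\qquad\beta=1+\frac{d(1+\eta)}{1-2d}.$$

Apply the Borel–Cantelli lemma along dyadic $h$, and then Fubini's theorem. Almost surely, for almost every $x$ and all sufficiently small dyadic $h$, both $\Phi_0(x+h)-\Phi_0(x)$ and $\Phi_0(x)-\Phi_0(x-h)$ are at least $ch^\beta$.

The open interval of radius $ch^\beta$ around $\Phi_0(x)$ then has $\nu_0^\mu$-mass at most $\mu([x-h,x+h])$. This is $O(h)$ for almost every $x$, by Lebesgue's differentiation theorem. Hence the lower local dimension of $\nu_0^\mu$ is at least $1/\beta$ at $\nu_0^\mu$-almost every point. By the mass distribution principle, every Borel set of positive mass has Hausdorff dimension at least $1/\beta$. Letting $\eta\downarrow0$ gives $(1-2d)/(1-d)$. ∎

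### C.5 Proof of Theorem 3(c): Upper Bound

Restrict to $h\le1$, and also to $h\le\ell/4$ if $H=\ell\mathbb Z$. No constant below depends on $x$ or $h$. We will prove that, for every $0<\kappa<d/(1-d)$,
$$h^{-1}\,\mathbb E[X_0;X_0<\varepsilon]\le C\varepsilon^\kappa\qquad(\varepsilon>0).\tag{S7}$$

Strong disorder and $s^2R\ne1$ imply $s^2R>1$, by Lemma 4(b). Lemma 5 provides $p$ and $L$ with $\rho_L<1$ and all $\rho_k$ finite. Choose $\delta>0$ so small that $\chi:=1+b^2\delta$ satisfies $\vartheta:=\chi^L\rho_L<1$.

**Step 1: a fractional moment of order $h$.** Put $J_t=X_t\mathbf 1_{\{\bar X_t\ge\delta\}}$. Conditional Jensen's inequality gives
$$\mathbb EJ_0^p\le\mathbb E[\bar X_0^p;\bar X_0\ge\delta]\le\delta^{p-1}h .$$
By (S3), $X\le J+\chi\mathcal KX$. Iterate this $L$ times and apply Lemma 4(c) to obtain $\mathbb EX_0^p\le Ch+\vartheta\,\mathbb EX_0^p$. Since $\mathbb EX_0^p$ is finite,
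$$\mathbb EX_0^p\le Ch.\tag{S8}$$

**Step 2: the spine.** By ergodicity and positivity of the weights, $\bar X_t>0$ almost surely. The ratios $\hat z_t=X_t/\bar X_t$ have mean one given $\mathcal F_{t-1}$. Take $\tau$ independent of the innovations, and put
$$D_k=h^{-1}X_{-\tau_k}\prod_{i=0}^{k-1}\hat z_{-\tau_i}.$$
Given the innovations, $D_k$ is a martingale in $k$ starting from $X_0/h$.

Fix a large integer $n$. Let $\mathbb Q$ have density $D_{2n}$ with respect to the joint law of the innovations and $\tau$. It has the following properties.

1. The innovations have density $X_0/h$. Thus the left side of (S7) is $\mathbb Q(X_0<\varepsilon)$.
2. The law of $\tau$ is unchanged.
3. For $i+k\le2n$, the law of $(\bar X_{-\tau_i},\dots,\bar X_{-\tau_{i+k-1}})$ does not depend on $i$.
4. Let $1\le j\le n$ and $y=\bar X_{-j}$. Given $\tau$ and $\mathcal F_{-j-1}$, the variable $X_{-j}$ has the original law of $G_0(y)$ if $j\notin\tau$, and its size-biased law if $j\in\tau$.

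Property 1 is the martingale property. For properties 2 and 4, fix $\tau$ and integrate out the ratios $\hat z$, starting with the latest; note that $\tau_{2n}>n$. For property 3, replace $D_{2n}$ by $D_{i+k}$, integrate out the latest $i$ ratios, and use stationarity.

Define
$$I_j=\mathbf 1_{\{j\in\tau\}}\frac{g(\bar X_{-j})}{\bar X_{-j}},\qquad\zeta_j=X_{-j}-\bar X_{-j}-I_j .$$
By property 4, $\zeta_n,\dots,\zeta_1$ are martingale differences under $\mathbb Q$ given $\tau$. The change of measure therefore adds a drift $I_j$ along the spine $\tau$.

**Step 3: the drift is frequently active.** Fix $\eta\in(0,d)$ and put $B=n^\eta$. For a multiple $k\le n$ of $L$, let
$$Y=\mathbb E_\tau\Big[X_{-\tau_k}\prod_{i<k}\hat z_{-\tau_i}\mathbf 1_{\{\bar X_{-\tau_i}<\delta\}}\Big].$$
Dropping all indicators but the first gives $Y\le X_0\mathbf 1_{\{\bar X_0<\delta\}}\le b\delta$. By (S3), also $Y\le\chi^k(\mathcal K^kX)_0$. Lemma 4(c) and (S8) imply
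$$\mathbb Q(\bar X_{-\tau_i}<\delta\text{ for all }i<k)=\frac{\mathbb EY}h\le\frac{(b\delta)^{1-p}\,\mathbb EY^p}h\le C\vartheta^{k/L}.$$
Fix $k\asymp\log n$ so that this is at most $n^{-2}$.

We next show that, for a small constant $c_2$,
$$\mathbb Q\big(\bar X_0\ge\delta,\ g(\bar X_0)/\bar X_0<c_2B^{-1/2}\big)\le Cn^{-2}.\tag{S9}$$

Suppose first that $H=\{0\}$. Since $g$ is continuous, Assumption 3 bounds it away from zero on $[\delta,\infty)$. The event in (S9) therefore forces $\bar X_0>B^{1/2}$. By Lemma 3,
$$\mathbb Q(\bar X_0>B^{1/2})=h^{-1}\mathbb E[\bar X_0;\bar X_0>B^{1/2}]\le C_rB^{-(r-1)/2}.$$
Taking $r$ large proves (S9).

Suppose instead that $H=\ell\mathbb Z$. Then $\Phi_t(x+\ell)=\Phi_t(x)+\ell$, so $X_t\le\ell$. Moreover $g(\ell-y)=g(y)\sim s^2y^2$ as $y\to0$, so $g(y)/y\ge c(\ell-y)^2$ on $[\delta,\ell]$. The event in (S9) therefore forces
$$\sum_jw_j(\ell-X_{-j})=\ell-\bar X_0<B^{-1/4}.$$
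Since $w_j\ge cj^{-3/2}$, this implies $X_{-j}\ge\ell/2$ for all $j\le N:=\lfloor cB^{1/6}\rfloor$. The average of these spacings exceeds $h$ by at least $\ell/4$. As $X_0/h\le\ell/h$, Lemma 3 bounds the $\mathbb Q$-probability of this event by $C_re_N^r$. Taking $r$ large again proves (S9).

Now use property 3 and a union bound. Outside an event of $\mathbb Q$-probability $C/n$, every block of indices $(m-1)k<i\le mk$ with $m\ge1$ and $\tau_{mk}\le n$ contains an $i$ such that
$$I_{\tau_i}\ge c_2B^{-1/2}.\tag{S10}$$

**Step 4: accumulated drift forces a large spacing.** Put
$$f(j)=B+(j\wedge n)^d,\qquad v_j=\frac{B}{2b^2f(j)}.$$
By (S3), the conditional range of $\zeta_j$ has length at most $2b(2\bar X_{-j})^{1/2}$. Hoeffding's lemma, applied successively, gives
$$\mathbb E_{\mathbb Q}\exp\Big(-\sum_{j=1}^nv_j\zeta_j-b^2\sum_{j=1}^nv_j^2\bar X_{-j}\Big)\le1 .$$
Write $\tilde v_j=v_j-b^2v_j^2$. By Markov's inequality, outside an event of probability $1/n$,
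$$\sum_{j=1}^nv_jI_j\le\log n+\sum_{j=1}^nv_jX_{-j}-\sum_{j=1}^n\tilde v_j\bar X_{-j}.$$
Since $v_j\le1/(2b^2)$, the sequence $\tilde v_j$ is nonnegative and non-increasing. Consequently,
$$\sum_{j=1}^n\tilde v_j\bar X_{-j}\ge\sum_{l=1}^nX_{-l}\sum_{j=1}^{l-1}\tilde v_jw_{l-j}\ge\sum_{l=1}^nX_{-l}\,\tilde v_l\Big(1-\sum_{i\ge l}w_i\Big).$$
For $l\le n$, the remaining coefficient of $X_{-l}$ is at most
$$b^2v_l^2+v_l\sum_{i\ge l}w_i\le CB^2l^{-2d}\le CB^2n^{1-d}w_l .$$
Thus, outside an event of probability $1/n$,
$$\sum_{j=1}^nv_jI_j\le\log n+CB^2n^{1-d}\bar X_0.\tag{S11}$$

**Step 5: the spine rarely escapes early.** By subadditivity,
$$\mathbb E(\tau_k\wedge n)^d\le k\,\mathbb E(\tau_1\wedge n)^d\le\Lambda:=C\log^2n .$$
Each increment of $f(\tau_{mk})$ therefore has conditional mean at most $\Lambda$. Hence
$$f(\tau_{mk})\exp\Big(-\Lambda\sum_{l=0}^{m-1}\frac1{f(\tau_{lk})}\Big)$$
is a supermartingale in $m$ starting from $B$. Stop it at the first $m$ with $\tau_{mk}>n$, which is a bounded stopping time. With $\Sigma=\sum_{m\ge0:\,\tau_{mk}\le n}1/f(\tau_{mk})$, we obtain $n^d\,\mathbb Ee^{-\Lambda\Sigma}\le B$. By property 2,
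$$\mathbb Q(\Sigma\le1/\Lambda)\le eBn^{-d}.$$

When $\Sigma>1/\Lambda$ and (S10) holds in every block, monotonicity of $v_j$ gives, for large $n$,
$$\sum_{j=1}^nv_jI_j\ge c_2B^{-1/2}\sum_{m\ge1:\,\tau_{mk}\le n}v_{\tau_{mk}}=\frac{c_2(B\Sigma-1)}{2b^2B^{1/2}}\ge\frac{cB^{1/2}}{\log^2n}.$$
The right side grows as a power of $n$. Together with (S11), this gives $X_0\ge\bar X_0/b\ge B^{-2}n^{d-1}$ for large $n$. Adding the exceptional probabilities, we conclude that
$$h^{-1}\,\mathbb E\big[X_0;X_0<n^{d-1-2\eta}\big]\le Cn^{\eta-d}.$$
Since $\eta$ can be arbitrarily small, (S7) follows.

**Step 6: covering the support.** We have $\kappa<d/(1-d)<1$, so (S7) gives
$$\mathbb E\min(X_0,\varepsilon)=\int_0^1\mathbb E[X_0;X_0<\varepsilon/t]\,\mathrm dt\le Ch\varepsilon^\kappa .$$
Let $x_i$ be the dyadic grid of mesh $h$ in a unit interval with integer endpoints. The set $\bigcup_i[\Phi_0(x_i),\Phi_0(x_i)+\varepsilon]$ has length
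$$\varepsilon+\sum_i\min\{\Phi_0(x_{i+1})-\Phi_0(x_i),\varepsilon\},$$
whose expectation is at most $\varepsilon+C\varepsilon^\kappa$. By monotone convergence, the same bound holds for the union over all dyadic points of the interval.

Apply Markov's inequality and the Borel–Cantelli lemma along dyadic $\varepsilon$. Almost surely, the image of these dyadic points has upper box dimension at most $1-\kappa$, and so does its closure. By left-continuity, these countably many closures cover the closure of $\Phi_0(\mathbb R)$, apart from at most two points. The closure of $\Phi_0(\mathbb R)$ contains the support of $\nu_0^\mu$.

Letting $\kappa\uparrow d/(1-d)$ gives the upper bound $(1-2d)/(1-d)$, which matches Supplement C.4. ∎

### C.6 Proof of Theorem 4

**Monotonicity in $d$.** Let $d'<d$ and $r_n=u_n(d')/u_n(d)$. Then $r_0=1$, and $r_{n+1}/r_n=(n+d')/(n+d)$ increases to one. Kaluza's theorem states that a positive log-convex sequence with $r_0=1$ and $r_n\le1$ is the renewal sequence of a possibly terminating renewal process $\tau''$ (Kingman, 1972, Chapter 1).

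Take $\tau''$ independent of $\tau(d)$ and $z$. The intersection $\tau(d)\cap\tau''$ is a renewal process with renewal sequence $u(d')$. Therefore
$$M_n(d')=\mathbb E_{\tau''}\,\mathbb E\big[M_n(d)\mid z_j,\ j\in\tau''\big].$$
By Jensen's inequality and the de la Vallée-Poussin criterion, weak disorder at $d$ implies weak disorder at $d'$. Let $d_c$ be the supremum of the values of $d$ with weak disorder. Lemma 4(b) gives $d_c\ge d_2$.

**The inequality $d_c<1/2$.** At $d=1/2$ we have $R=\infty$, so disorder is strong. Lemma 5, with $\alpha=1/6$ and $p=9/10$, provides $L$ with $\rho_L(1/2)<1$.

For $d\in[2/5,1/2]$ we have $w_j(d)\le2w_j(2/5)$, and $\rho_L(2/5)<\infty$ by Lemma 5. Dominated convergence shows that $\rho_L(d)<1$ for $d$ close to $1/2$. Lemma 4(d) gives $d_c<1/2$.

**The three phases.** For $d<d_c$, Theorem 3(a) applies. For $d_c<d<1/2$, disorder is strong and $s^2R(d)>s^2R(d_2)=1$, so Theorem 3(c) applies. For $d\ge1/2$, Theorem 1(b) applies. ∎
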